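# A Short Convergence Proof for the Decomposed Newton's Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The decomposed Newton's method (DNM) of Jia, Nie, and Zhang maximizes the trace ratio (TR) of two positive-semidefinite $m\times m$ matrices over $m\times d$ matrices with orthonormal columns, assuming that the denominator matrix has rank greater than $m-d$. Their main results state that a step taken below the optimum increases the estimate, does not pass the optimum, and goes at least as far as the iterative trace ratio (ITR) step. This note derives all three statements from two identities. The first evaluates the DNM step exactly, and the second expresses the progress of the step through a sum of nonnegative terms. The same lines prove geometric convergence from any starting value not exceeding the optimum. Repeated eigenvalues are allowed, provided that ITR is compared using the same eigenbasis.**

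***Index Terms*—Decomposed Newton's method, dimensionality reduction, fractional programming, trace ratio (TR).**

## I. INTRODUCTION

Linear discriminant analysis and several related methods select a subspace by maximizing a quotient of two traces. The maximum is usually computed by an iteration that requires one symmetric eigenvalue decomposition per step. ITR [3] is the standard iteration of this kind, and DNM [1] is a refinement that uses all the eigenvectors.

The main theorem of [1] is its Theorem 2, which says that $\lambda_t<\lambda_{t+1}\le\lambda^*$ whenever the DNM estimate $\lambda_t$ lies below the optimum $\lambda^*$. Its companion, Theorem 4, says that the DNM step is at least the ITR step. The proofs assume simple eigenvalues and pass through an auxiliary *trace difference* function. They use a cited characterization of its zero, a lemma on its monotonicity, and a cited expression for it in terms of eigenvalues. They do not show that the limit of the iterates is $\lambda^*$.

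Here both theorems, and the missing limit statement, are obtained as one chain of inequalities under the rank assumption of [1]. The auxiliary function is not needed. The proof uses only an orthonormal eigenbasis and the existence of a maximum on a compact set.

Section II states the problem and reviews earlier work. Section III contains the theorem and its proof. Section IV relates the argument to the earlier ones, and Section V concludes.

## II. THE TRACE RATIO PROBLEM

### A. Trace Ratio and the Two Iterations

Throughout, $S_p$ and $S_l$ are real symmetric positive-semidefinite $m\times m$ matrices, $1\le d<m$, and, as in [1],
$$\operatorname{rank}S_l>m-d. \tag{1}$$
A *frame* is an $m\times d$ matrix $V$ with $V^TV=I$.

*Definition 1 (Trace Ratio):* For a frame $V$, let
$$b(V)=\operatorname{Tr}[V^TS_lV],\qquad \rho(V)=\frac{\operatorname{Tr}[V^TS_pV]}{b(V)}.$$
The TR problem asks for a frame $W^*$ attaining $\lambda^*=\max_V\rho(V)$.

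By (1), the null space of $S_l$ cannot contain $d$ orthonormal vectors, so $b(V)>0$. The frames form a compact set. Hence $W^*$ exists, and
$$q=\frac{b(W^*)}{\max_V b(V)}\in(0,1].$$
Writing $S(\lambda)=S_p-\lambda S_l$, we can restate the definition of $\rho$ as
$$\operatorname{Tr}[V^TS(\lambda)V]=b(V)\,\bigl(\rho(V)-\lambda\bigr). \tag{2}$$

*Definition 2 (ITR and DNM):* Given $\lambda_t$, choose any orthonormal eigenbasis $w_1,\dots,w_m$ of $S(\lambda_t)$, with eigenvalues $\beta_1\ge\dots\ge\beta_m$. Put $W_t=[w_1,\dots,w_d]$. The ITR update is $\rho(W_t)$. The DNM update $\lambda_{t+1}$ is the zero of
$$\hat f_D(\lambda)=\max_{|J|=d}\ \sum_{i\in J}\hat\beta_i(\lambda),\qquad \hat\beta_i(\lambda)=\beta_i-(\lambda-\lambda_t)\,w_i^TS_lw_i, \tag{3}$$
where $J$ runs over the $d$-element subsets of $\{1,\dots,m\}$.

These are the formulas used in [1, eqs. (25), (26)], where the lines $\hat\beta_i$ are introduced as Taylor approximations of simple eigenvalues. Section IV-A checks that the two descriptions agree. The standard starting value $\lambda_0=0$ satisfies $\lambda_0\le\lambda^*$.

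### B. Previous Works

Guo *et al.* [2] solved the TR problem by bisection on the trace difference function
$$f(\lambda)=\max_V\operatorname{Tr}[V^TS(\lambda)V].$$
Wang *et al.* [3] introduced ITR, which is an instance of Dinkelbach's method for fractional programs [4]. Schaible [5] analyzed the rate of that method. For ITR, Zhang, Liao, and Ng proved global linear convergence [7], local quadratic convergence under an eigenvalue gap [7], and superlinear convergence without a gap [8]. See also [9] and the overview in [10, Sec. 2]. The usual short arguments for ITR take Ky Fan's maximum principle [6] as given, namely that the leading $d$ eigenvectors of a symmetric matrix $S$ maximize $\operatorname{Tr}[V^TSV]$ over frames.

Maximizing a trace ratio over subsets was studied for feature selection by Nie *et al.* [11]. Rules that select eigenvectors by their ratios appear in [12], [13]. Closest to the present argument is the improved ITR of Zhao *et al.* [14], which selects the $d$ eigenvectors with the best joint ratio. The descriptions of [12]–[14] are from recollection and have not been checked against their full texts.

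The ingredients used below are therefore not new. The first line of the proof is implicit in [1, eq. (26)], and the subset rule (5) should be credited to the works just mentioned. The rearrangement in (6) is the classical elementary proof of Fan's principle, and the rate estimate is of Schaible's type. The contribution is the short direct proof for DNM that results from combining them.

## III. DECOMPOSED NEWTON'S METHOD

### A. Convergence and Comparison With ITR

*Theorem 1 (Convergence):* Assume (1), and let $\lambda_t\le\lambda^*$. For every choice of eigenbasis in Definition 2, $\hat f_D$ has exactly one zero $\lambda_{t+1}$, and
$$\lambda_t+q(\lambda^*-\lambda_t)\ \le\ \rho(W_t)\ \le\ \lambda_{t+1}\ \le\ \lambda^*. \tag{4}$$

*Proof:* Since $\beta_i=w_i^TS(\lambda_t)w_i$, we have $\hat\beta_i(\lambda)=w_i^TS(\lambda)w_i$. Let $V_J$ be the frame with columns $w_i$, $i\in J$. By (2),
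$$\hat f_D(\lambda)=\max_{|J|=d}\ b(V_J)\bigl(\rho(V_J)-\lambda\bigr).$$
Every $b(V_J)$ is positive, so $\hat f_D(\lambda)$ has the sign of $\max_J\rho(V_J)-\lambda$. Its only zero is therefore
$$\lambda_{t+1}=\max_{|J|=d}\rho(V_J). \tag{5}$$
This gives the last two inequalities in (4), because $W_t$ is one of the $V_J$ and every $V_J$ is a frame.

For the first inequality, put $p_i=\|W^{*T}w_i\|^2$. As $W^*$ has orthonormal columns and the $w_i$ form an orthonormal basis, $0\le p_i\le1$ and $\sum_ip_i=d$. Using (2) and $S(\lambda_t)=\sum_i\beta_iw_iw_i^T$, we get
$$
\begin{aligned}
b(W_t)\bigl(\rho(W_t)-\lambda_t\bigr)-b(W^*)(\lambda^*-\lambda_t)
&=\sum_{i\le d}\beta_i-\sum_{i=1}^m p_i\beta_i\\
&=\sum_{i\le d}(1-p_i)(\beta_i-\beta_d)+\sum_{i>d}p_i(\beta_d-\beta_i)\ \ge\ 0.
\end{aligned} \tag{6}
$$
The inserted multiples of $\beta_d$ cancel because $\sum_ip_i=d$. Dividing by $b(W_t)$ and using $b(W^*)/b(W_t)\ge q$ gives $\rho(W_t)-\lambda_t\ge q(\lambda^*-\lambda_t)$. ∎

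Since $q>0$, the chain (4) gives $\lambda_t<\lambda_{t+1}\le\lambda^*$ whenever $\lambda_t<\lambda^*$. This is [1, Th. 2]. The middle inequality of (4) is [1, Th. 4].

Moreover, (4) gives $0\le\lambda^*-\lambda_{t+1}\le(1-q)(\lambda^*-\lambda_t)$. By induction, for every start $\lambda_0\le\lambda^*$ and every $t\ge1$,
$$0\le\lambda^*-\rho(W_t)\le\lambda^*-\lambda_t\le(1-q)^t(\lambda^*-\lambda_0).$$
Thus both the estimates and the ratios of the computed frames converge to the global optimum.

### B. Singularity Case

The proof uses (1) only to ensure $b(V)>0$. The matrix $S_l$ may therefore be singular, and some of the lines $\hat\beta_i$ may be constant. If (1) fails, $\rho$ is undefined on some frames. That case lies outside both Theorem 1 and the theorems of [1].

## IV. DISCUSSION

Nothing in this section is used in the proof of Theorem 1.

### A. The Taylor Approximation

We check that (3) is the Taylor approximation of [1] whenever $\beta_i$ is simple. Let $\beta_i(\lambda)$ be the $i$th largest eigenvalue of $S(\lambda)$, and let $u$ be a corresponding unit eigenvector with $w_i^Tu\ge0$. Evaluating $w_i^T(S(\lambda)-S(\lambda_t))u$ in two ways gives
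$$\bigl(\beta_i(\lambda)-\beta_i\bigr)\,w_i^Tu=-(\lambda-\lambda_t)\,w_i^TS_lu .$$
Eigenvalues depend continuously on the matrix. Hence, as $\lambda\to\lambda_t$, every limit point of $u$ is a unit eigenvector of $S(\lambda_t)$ for $\beta_i$. Simplicity and the sign convention force $u\to w_i$. It follows that
$$\beta_i'(\lambda_t)=-w_i^TS_lw_i, \tag{7}$$
which is the slope in (3).

### B. Trace Difference and ITR

The facts about $f$ on which [1] builds can be recovered afterward. By (2), $f(\lambda)=\max_Vb(V)(\rho(V)-\lambda)$ has the sign of $\lambda^*-\lambda$. So $\lambda^*$ is its only zero, as shown in [2].

The computation (6) remains valid for any real $\lambda_t$ and for any frame $V$ in place of $W^*$, with $\rho(V)$ in place of $\lambda^*$. Therefore
$$f(\lambda_t)=\sum_{i\le d}\beta_i=b(W_t)\bigl(\rho(W_t)-\lambda_t\bigr).$$
When the eigenvalues of $S(\lambda_t)$ are simple, (7) gives $f'(\lambda_t)=-b(W_t)$, and so
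$$\lambda_t-\frac{f(\lambda_t)}{f'(\lambda_t)}=\rho(W_t).$$
This identifies ITR with the Newton–Raphson method, which is [1, Th. 3].

### C. What Has Been Simplified

In [1], the new iterate is located indirectly. One proves $\hat f_I\le\hat f_D\le f$, where $\hat f_I$ is the tangent line used by ITR, and then transfers these inequalities to the zeros. This requires the monotonicity of the functions and the facts $f(\lambda^*)=0$ and $f(\lambda_t)=\hat f_D(\lambda_t)>0$.

Formula (5) removes these steps. The ITR update, the DNM update, and the optimum are the maximum of the same function $\rho$ over three nested sets: one frame, $\binom md$ frames, and all frames. The single computation (6) then supplies strict increase, the limit, and the rate. It replaces both the appeal to Fan's principle and any appeal to a separate convergence theorem for ITR.

That computation is the only substantial inequality in the proof, and its content cannot be avoided. Take $S_l=I$, and let $\sigma$ be the sum of the $d$ largest eigenvalues of $S_p$. By (5), every DNM step returns $\sigma/d$. If $\sigma/d<\lambda^*$, a step from $\lambda_t=\sigma/d$ would violate strict increase. Hence $\max_V\operatorname{Tr}[V^TS_pV]=\sigma$. The convergence theorem thus contains Fan's principle for $S_p$ as a special case, so any self-contained proof must establish it.

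## V. CONCLUSION

Under the rank condition (1), the convergence and comparison theorems for DNM follow from the exact formula (5) and the nonnegative sum (6). The argument needs neither the trace difference function nor simple eigenvalues. It also shows that the iterates converge geometrically to the global optimum from every start $\lambda_0\le\lambda^*$.
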